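# The best constant in the grid estimate for polynomial optimization over a simplex

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nesterov showed by a random walk argument that the best point with denominator $k$ in the standard simplex minimizes a quadratic function with relative accuracy $\frac1k$. We find the sharp form of this theorem for polynomials of any degree $d\ge2$. The error is at most $C_d/k$ times the range of the objective, where $C_d$ is given by an explicit finite minimization, and no smaller constant is valid for all $k$ and all dimensions. We have $C_2=1$, $C_3=4$, $C_4=\frac{32}3$, $C_d\le\frac49d^3$, and $C_d\sim\frac29d^3$. The worst relative error over all dimensions is exactly $\frac4{k+2}$ for cubic polynomials and $k\ge2$. As $d\to\infty$, it is $(1+o(1))\tanh^2\sqrt{2d^3/(9k)}$, uniformly in $k$. When all denominators up to $k$ are allowed, we determine the worst error exactly for every $d$ and $k$. The upper bounds extend to polytopes given by their nodes.

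**Keywords:** Global optimization, polynomial optimization, regular grid, random walk, Chebyshev polynomials, Tricomi–Carlitz polynomials.

## 1 Introduction

**Motivation.** Let $f_*$ and $f^*$ be the minimum and the maximum of a polynomial $f$ on the standard simplex, and let $f_k^*$ be its minimum over the points with denominator $k$. The guarantee that this grid offers independently of the dimension is

$$\varepsilon(d,k)=\sup\frac{f_k^*-f_*}{f^*-f_*}.\tag{1.1}$$

The supremum is over all dimensions and all polynomials of degree at most $d$ that are not constant on the simplex.

Bomze and de Klerk [4] proved that $\varepsilon(2,k)\le\frac1k$. Nesterov [12, Theorem 2] derived this from a random walk, and replaced $f^*$ by the largest value of $f$ at a vertex. In higher degree his estimate covers square-free forms. General polynomials were treated by de Klerk, Laurent and Parrilo [8], who obtained

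$$\varepsilon(d,k)\le\left(1-\frac{k(k-1)\cdots(k-d+1)}{k^d}\right)\binom{2d-1}{d}d^d .$$

For cubics and $k\ge2$, de Klerk, Laurent and Sun [9] give $\frac4k-\frac4{k^2}$. To our knowledge, these are the best published bounds on (1.1). The estimates of order $1/k^2$ in [10, 11] have constants that depend on $f$. The same sampling has recently been used in [1] to construct covers for polynomials of fixed degree.

Here we determine the smallest number $C_d$ such that $\varepsilon(d,k)\le C_d/k$ for all $k$. We prove that

$$\frac{C_d}{k+C_d-1}\le\varepsilon(d,k)\le\frac{C_d}{k},\qquad d\ge2,\ k\ge1 .$$

As in [12], the upper estimate needs the maximum of $f$ only on coarse grids, and for $d=2$ it is exactly Nesterov's theorem. We then show that $C_d\sim\frac29d^3$ and, more precisely, that

$$\varepsilon(d,k)=(1+o(1))\tanh^2\sqrt{\frac{2d^3}{9k}}\qquad(d\to\infty,\ \text{uniformly in }k).\tag{1.2}$$

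Two of our tools come from other fields. The first is that the mean value of $f$ after $r$ steps of the walk is a polynomial in $1/r$. Zhandry [14] used such a dependence, with interpolation at reciprocals of integers, to analyze quantum query algorithms. His argument carries over and gives an upper bound of order $d^3/k$; in the quantum setting the exponent 3 is matched by the collision algorithm of [6]. The second tool is the classical fact, used by Bollobás [3] in graph theory, that a combination of elementary symmetric polynomials attains its extrema at barycenters of faces. Together they show that the passage to one variable loses nothing. This is what allows us to go from the order of magnitude to the exact constants and to (1.2).

**Contents.** Section 2 relates polynomials on a simplex to polynomials in one variable. Section 3 contains the results valid for all degrees, and their extension to polytopes. In Section 4 we study polynomials bounded at the points $1/r$. Section 5 proves (1.2).

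**Notation.** The coordinates of $x\in R^n$ are $x^{(i)}$, the basis vectors are $e_i$, and $\mathcal E[\cdot]$ is the expectation. We put

$$\Delta_n=\Big\{x\ge0:\ \sum_ix^{(i)}=1\Big\},\qquad \mathcal G_n(k)=\{x\in\Delta_n:\ kx\in Z^n\}.$$

All polynomials are real, $d\ge2$, and $k,r$ are positive integers. The imaginary unit is $\mathrm i$.

We use the alternation theorem (see [5]) in the following form. If a compact set $E\subset R$ has more than $m$ points, then there are a polynomial $U$ of degree $m$ and points $s_0<\dots<s_m$ in $E$ with

$$|U|\le1\ \text{ on }E,\qquad U(s_i)=(-1)^i.\tag{1.3}$$

We call $U$ the Chebyshev polynomial of $E$. Its zeros lie between the points $s_i$, so $U>0$ to the left of $s_0$.

## 2 Random walk with unequal steps

Fix $p\in\Delta_n$, and let $\zeta_1,\zeta_2,\dots$ be independent indices with $\mathrm{Prob}\{\zeta_l=i\}=p^{(i)}$. Denote by $\mathcal K$ the set of finite sequences $t=(t_1,t_2,\dots)$ of non-negative numbers with sum at most one. For $t\in\mathcal K$ put

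$$y(t)=p+\sum_lt_l(e_{\zeta_l}-p)\in\Delta_n,\qquad \mu_j(t)=\sum_lt_l^j,\quad j\ge2 .$$

If the $t_l$ are multiples of $\frac1k$ with sum one, then $y(t)\in\mathcal G_n(k)$. For $r$ steps equal to $\frac1r$ we write $y_r$; this is the walk of [12].

We say that a monomial $\mu_{j_1}\cdots\mu_{j_q}$ has *size* $\sum_i j_i$ and *weight* $\sum_i(j_i-1)$.

**Lemma 1** *Let $f$ have degree at most $d$. There is a polynomial $F$ in $\mu_2,\dots,\mu_d$, with constant term $f(p)$ and with monomials of size at most $d$, such that*

$$\mathcal E[f(y(t))]=F(\mu(t)),\qquad t\in\mathcal K.\tag{2.1}$$

*In particular, $P(s)=F(s,s^2,\dots,s^{d-1})$ has degree at most $d-1$, and*

$$P(0)=f(p),\qquad P(1/r)=\mathcal E[f(y_r)],\quad r\ge1.\tag{2.2}$$

**Proof:**
Write $f(p+h)=f(p)+\sum_{j=1}^dA_j(h,\dots,h)$ with multilinear forms $A_j$, and substitute $h=\sum_l t_l(e_{\zeta_l}-p)$. The vectors $e_{\zeta_l}-p$ are independent, identically distributed and centered. Hence a term in which some index $l$ occurs exactly once has zero mean. It follows that $\mathcal E[A_j(h,\dots,h)]$ is a linear combination, with coefficients independent of $t$, of the sums

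$$\sum_{l_1,\dots,l_q\ \text{distinct}}t_{l_1}^{j_1}\cdots t_{l_q}^{j_q},\qquad j_i\ge2,\quad j_1+\dots+j_q=j .$$

Each such sum is a combination of monomials of size $j$. This follows by induction on $q$: multiply the sum over $l_1,\dots,l_{q-1}$ by $\mu_{j_q}$, and subtract the terms in which $l_q$ repeats an earlier index. This proves (2.1).

For $y_r$ we have $\mu_j=r^{1-j}$, and a monomial of size at most $d$ has weight at most $d-1$. This gives the statement about $P$. □

The next lemma goes in the opposite direction. Its proof is the symmetrization argument of [3].

**Lemma 2** *Let $P$ be a univariate polynomial of degree at most $d-1$. For every $n$ there is a polynomial $f$ of degree at most $d$ whose minimum and maximum on any face of $\Delta_n$ with $q$ vertices are*

$$\min_{r\le q}P(1/r)\qquad\text{and}\qquad\max_{r\le q}P(1/r).$$

**Proof:**
At the barycenter of a face with $r$ vertices, the elementary symmetric polynomial $S_j$ equals $\frac1{j!}\prod_{i<j}(1-\frac ir)$. This is a polynomial in $1/r$ of degree exactly $j-1$. So some combination $f=\sum_{j=1}^dc_jS_j$ equals $P(1/r)$ at all these barycenters.

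Among the minimizers of $f$ on a face, take one with the smallest support. If two of its positive coordinates $u,v$ vary with a fixed sum, then $f=a+buv$. If $b\ge0$, replacing $(u,v)$ by $(u+v,0)$ gives a minimizer with smaller support. Hence $b<0$, which forces $u=v$. So the minimizer is the barycenter of a subface. The same argument applies to $-f$. □

## 3 The best constant

For integers $r_1>\dots>r_{d-1}\ge1$ define

$$w_i=r_i\prod_{\substack{1\le j\le d-1\\ j\ne i}}\frac{r_i}{|r_i-r_j|}.$$

Minimizing over all such sequences, put

$$C_d=\min\sum_{i\ \text{odd}}w_i,\qquad\quad \Lambda(d,k)=\min_{r_1<k}\ \sum_{i\ \text{odd}}\frac{w_i}{k-r_i}\quad(k\ge d).\tag{3.1}$$

Since $w_1\ge r_1$, the first minimum is a finite problem, and an optimal sequence has $r_1\le C_d$.

These numbers come from Lagrange interpolation. For any integer $r_0>r_1$ and any $P$ of degree at most $d-1$,

$$P(0)=\sum_{i=0}^{d-1}\lambda_iP(1/r_i),\qquad \lambda_i=\prod_{\substack{0\le j\le d-1\\ j\ne i}}\frac{r_i}{r_i-r_j}.\tag{3.2}$$

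Here $\sum_i\lambda_i=1$, the sign of $\lambda_i$ is $(-1)^i$, and $|\lambda_i|=w_i/(r_0-r_i)$ for $i\ge1$.

We first allow all denominators up to $k$. Put $\hat f_k=\min_{r\le k}f_r^*$, and define $\hat\varepsilon(d,k)$ by (1.1) with $\hat f_k$ in place of $f_k^*$. Clearly $\hat\varepsilon(d,k)\le\varepsilon(d,k)$.

**Theorem 1** *We have $\hat\varepsilon(d,k)=1$ for $k<d$, and*

$$\hat\varepsilon(d,k)=\frac{\Lambda(d,k)}{1+\Lambda(d,k)},\qquad k\ge d.\tag{3.3}$$

**Proof:**
For $k<d$ take $n>k$ and $f=-S_{k+1}$. Then $\hat f_k=f^*=0>f_*$.

Let $k\ge d$ and $\Lambda=\Lambda(d,k)$. Apply Lemma 1 at a minimizer $p$, so that $P(0)=f_*$ and $\hat f_k\le P(1/r)\le f^*$ for $r\le k$. Use (3.2) with $r_0=k$ and an optimal sequence for $\Lambda$. The negative coefficients sum to $-\Lambda$, and the positive ones to $1+\Lambda$. Therefore

$$f_*\ge(1+\Lambda)\hat f_k-\Lambda f^*,\tag{3.4}$$

which is the upper bound in (3.3).

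Conversely, let $U$ be the Chebyshev polynomial of degree $d-1$ of the set $\{1/r:\ r\le k\}$, with alternation points $s_i=1/r_i$. Put $P=\frac12(1-U)$. Then $P(1/r)\ge0$ for $r\le k$, and $P(1/r)\le1$ for all $r$. Since $r_0\le k$, formula (3.2) gives

$$-P(0)=\sum_{i\ \text{odd}}\frac{w_i}{r_0-r_i}\ge\Lambda .$$

The polynomial $f$ of Lemma 2 is non-negative on all faces with at most $k$ vertices. Also $f^*\le1$ and $f_*\le P(1/n)$. For large $n$ its relative error is therefore at least $\frac{-P(1/n)}{1-P(1/n)}$. It remains to let $n\to\infty$. □

Note that the lower bound applies to every set of points with at most $k$ non-zero coordinates. Thus even exact minimization over all faces with $k$ vertices has the worst-case error (3.3).

We now return to the single grid $\mathcal G_n(k)$. For $f$ of degree at most $d$, put

$$\bar f=\max\{f(x):\ x\in\mathcal G_n(r),\ r\le C_d\}\le f^*.$$

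**Theorem 2** *For every polynomial $f$ of degree at most $d$ and every $k\ge1$,*

$$0\le f_k^*-f_*\le\frac{C_d}k\,[\bar f-f_*].\tag{3.5}$$

*Moreover,*

$$\frac{C_d}{k+C_d-1}\le\varepsilon(d,k)\le\frac{C_d}k.\tag{3.6}$$

*Hence $C_d$ is the smallest constant for which (3.5) holds for all $n$ and $k$, even if $\bar f$ is replaced by $f^*$.*

**Proof:**
Take an optimal sequence for $C_d$. If $k<r_1$, then $C_d/k\ge1$, and (3.5) follows from $f_k^*\le f(e_1)\le\bar f$.

Let $k\ge r_1$, and apply Lemma 1 at a minimizer. The polynomial $H(s)=(P(s)-f_*)/s$ has degree at most $d-2$, and $0\le H(1/r_i)\le r_i[\bar f-f_*]$. Interpolation at $1/r_1,\dots,1/r_{d-1}$ gives

$$H(1/k)=\sum_{i=1}^{d-1}H(1/r_i)\prod_{j\ne i}\Big(1-\frac{r_j}k\Big)\frac{r_i}{r_i-r_j}.\tag{3.7}$$

The terms with even $i$ are non-positive. A term with odd $i$ is at most $w_i[\bar f-f_*]$. Since $f_k^*-f_*\le\frac1kH(1/k)$, we obtain (3.5) and the upper bound in (3.6).

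The lower bound follows from Theorem 1, because (3.1) gives $\Lambda(d,k)\ge C_d/(k-1)$ for $k\ge d$. □

**Corollary 1** *We have $C_2=1$, $C_3=4$ and $C_4=\frac{32}3$. Furthermore,*

$$\varepsilon(2,k)=\frac1k\quad(k\ge1),\qquad\varepsilon(3,k)=\frac4{k+2}\quad(k\ge2).$$

**Proof:**
For $d=2$ we have $w_1=r_1$. So $C_2=1$, and the two sides of (3.6) coincide.

For $d=3$ we have $w_1=r_1^2/(r_1-r_2)\ge4$ and $r_1\ge2$, with equality in both for the sequence $(2,1)$. Hence $C_3=4$ and $\Lambda(3,k)=\frac4{k-2}$ for $k\ge3$. The positive coefficients in (3.2) belong to the denominators $k$ and $1$. Since $\mathcal G_n(1)\subseteq\mathcal G_n(k)$, inequality (3.4) holds with $f_k^*$ in place of $\hat f_k$. Thus $\varepsilon(3,k)=\hat\varepsilon(3,k)=\frac4{k+2}$. The case $k=2$ is covered by Theorem 1.

For $d=4$, the sequence $(5,2,1)$ gives $\frac{125}{12}+\frac14=\frac{32}3$. Consider $P(s)=\frac13s(1-2s)(32-35s)$. It is non-negative and unimodal on $[0,\frac12]$, and

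$$P(1)=P(\tfrac15)=1,\qquad P(\tfrac14)=\tfrac{31}{32},\qquad P(\tfrac16)=\tfrac{157}{162}.$$

So $0\le P(1/r)\le1$ for all $r$. Applying (3.7) to $H=P/s$ and letting $k\to\infty$, we get $C_4\ge H(0)=\frac{32}3$. □

For $f(x)=\langle Qx,x\rangle$ and $d=2$, the number $\bar f$ is the largest diagonal entry of $Q$. So (3.5) reduces to Theorem 2 of [12].

A different walk gives a bound in closed form. It is the Pólya urn, which underlies the approximation operators of Stancu [13].

**Theorem 3** *For $k\ge d$ we have*

$$\varepsilon(d,k)\le\tanh^2\Big(\sum_{j=1}^{d-1}\operatorname{artanh}\sqrt{j/k}\Big).\tag{3.8}$$

*Consequently, $C_d\le\big(\sum_{j=1}^{d-1}\sqrt j\,\big)^2\le\frac49d^3$.*

**Proof:**
Let $p$ be a minimizer and $u\ge0$. Start from $z_0=0$, and set $z_{l+1}=z_l+e_i$ with probability $(p^{(i)}+uz_l^{(i)})/(1+ul)$. The steps are exchangeable. Counting ordered tuples of distinct steps with prescribed directions, we get, for a multi-index $\alpha$ with sum $m\le d$,

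$$\mathcal E\Big[\prod_i\prod_{0\le j<\alpha^{(i)}}(z_k^{(i)}-j)\Big]=\prod_{0\le j<m}\frac{k-j}{1+ju}\ \cdot\ \prod_i\prod_{0\le j<\alpha^{(i)}}(p^{(i)}+ju).$$

At $u=-\frac1k$, the right-hand side equals the product under the expectation evaluated at $z_k=kp$. These products span the polynomials of degree at most $d$. Hence $R(u)=\mathcal E[f(z_k/k)]$ is a rational function of the form

$$\frac{N(u)}{\prod_{j=1}^{d-1}(1+ju)},\qquad\deg N\le d-1.\tag{3.9}$$

It satisfies $R(-\frac1k)=f_*$, and $f_k^*\le R(u)\le f^*$ on $[0,\infty]$.

The classical Chebyshev–Markov fraction

$$M(u)=\frac{\prod_{j=1}^{d-1}(1+\sqrt{-ju})^2+\prod_{j=1}^{d-1}(1-\sqrt{-ju})^2}{2\prod_{j=1}^{d-1}(1+ju)}$$

also has the form (3.9). For $u\ge0$ it equals $\cos(2\sum_j\arctan\sqrt{ju})$. So it takes the values $(-1)^i$ at some points $0=u_0<\dots<u_{d-1}=\infty$. Also $M(-\frac1k)=\cosh2\theta$, where $\theta$ is the sum in (3.8).

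In the variable $v=u/(1+u)$, a function (3.9) is a polynomial of degree at most $d-1$ divided by $\prod_j(1+(j-1)v)$. This denominator is positive on $[-\frac1{k-1},1]$. Lagrange interpolation therefore provides numbers $c_i$ of sign $(-1)^i$ such that $g(-\frac1k)=\sum_ic_ig(u_i)$ for every $g$ of the form (3.9).

Taking $g=1$ and $g=M$, we find $\sum c_i=1$ and $\sum|c_i|=\cosh2\theta$. Taking $g=R$, we then get

$$f_*\ge f_k^*\cosh^2\theta-f^*\sinh^2\theta,$$

which is (3.8). Finally, $C_d=\lim_{k\to\infty}k\,\varepsilon(d,k)$ by (3.6). □

We finish this section with the case of a polytope $\mathcal P=\mathrm{Conv}\{u_1,\dots,u_N\}$.

**Corollary 2** *Let $f$ have degree at most $d$ and minimum $f_*$ on $\mathcal P$. Let $f_k^*$ be its minimum over the averages of $k$ nodes, and $\bar f$ its maximum over the averages of at most $C_d$ nodes, with repetitions allowed. Then (3.5) holds. In particular, if $\bar f\le0$, then $f_k^*-f_*\le\frac{C_d}k(-f_*)$.*

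**Proof:**
Apply Theorem 2 to the polynomial $f(\sum_ix^{(i)}u_i)$ on $\Delta_N$. □

## 4 Polynomials bounded at the points $1/r$

From now on, $\omega=\frac89d^3$. The two lemmas of this section show that $1/\omega$ is the exact scale on which these polynomials can oscillate near zero.

We begin with a standard comparison. Let $E\subset[0,\infty)$, and let $U$ be as in (1.3). If $T(s)=\sum a_ls^l$ has degree at most $m$ and $|T|\le1$ on $E$, then

$$\sum_l|a_l|\rho^l\le U(-\rho),\qquad\rho\ge0.\tag{4.1}$$

Indeed, let $\ell_i$ be the Lagrange basis for the points $s_i$. The polynomial $(-1)^i\ell_i(-\rho)=\prod_{j\ne i}\frac{s_j+\rho}{|s_j-s_i|}$ has non-negative coefficients in $\rho$. Now compare $T=\sum T(s_i)\ell_i$ with $U=\sum(-1)^i\ell_i$.

We also need a theorem of Carlitz [7], in the case where his parameter equals one. Define

$$g_0=1,\qquad g_1=x,\qquad g_{m+1}=xg_m-\frac{g_{m-1}}{m+1}.\tag{4.2}$$

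These polynomials are orthogonal for the probability measure with mass $r^{r-1}e^{-r}/(2\cdot r!)$ at each of the points $\pm r^{-1/2}$, $r\ge1$. The squared norm of $g_m$ is $1/(m+1)!$.

**Lemma 3** *For every $\eta>0$ there is a constant $A_\eta$ such that the following holds for all sufficiently large $d$. If $T(s)=\sum a_ls^l$ has degree at most $d$ and $|T(1/r)|\le1$ for all $r$, then*

$$\sum_l|a_l|\rho^l\le A_\eta\exp\big((1+\eta)\sqrt{\omega\rho}\,\big),\qquad\rho\ge0.\tag{4.3}$$

*In particular, for large $d$,*

$$|a_l|\le b_l\,\omega^l,\qquad\text{where }b_0=A_1\text{ and }b_l=A_1(e/l)^{2l}\text{ for }l\ge1.\tag{4.4}$$

**Proof:**
By (4.1), it suffices to estimate $U(-\rho)$, where $U$ is the Chebyshev polynomial of degree $d$ of the set $\{0\}\cup\{1/r:\ r\ge1\}$.

Define $q_j(x^2)=g_{2j}(x)/g_{2j}(0)$, where $g_{2j}(0)=(-1)^j/(2^jj!)$. The polynomials $q_j$ are orthogonal for a probability measure $\nu$ on the points $1/r$, and

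$$\int q_j^2\,d\nu=\frac1{\kappa_j},\qquad\kappa_j=\frac{(2j+1)!}{4^j(j!)^2}.$$

By Stirling's formula, $K_m=\sum_{j\le m}\kappa_j$ is asymptotic to a positive constant times $m^{3/2}$.

Let us show that

$$1\le q_j(-v^2)\le\exp\big(\tfrac v3(2j+3)^{3/2}\big),\qquad v\ge0.\tag{4.5}$$

Put $\beta_m=2^{-m/2}/\Gamma(\frac m2+1)$ and $h_m=\mathrm i^{-m}g_m(\mathrm iv)/\beta_m$. Then $h_{2j}=q_j(-v^2)$. Since $\beta_{m+1}=\beta_{m-1}/(m+1)$, recurrence (4.2) becomes

$$h_{m+1}=v\frac{\beta_m}{\beta_{m+1}}h_m+h_{m-1},\qquad h_{-1}=0,\quad h_0=1 .$$

This gives the lower bound in (4.5). The inequality $\Gamma(a+\frac12)\le\sqrt a\,\Gamma(a)$ shows that $\beta_m/\beta_{m+1}\le\sqrt{m+2}$. The numbers $\gamma_m=\exp(\frac v2\sqrt{m+2})$ satisfy

$$v\sqrt{m+2}+\gamma_m^{-1}\le\gamma_m\le\gamma_{m+1}.$$

By induction, $h_m\le\gamma_0\cdots\gamma_m\le\exp(\frac v3(m+3)^{3/2})$. This proves (4.5).

Now fix $\delta>0$ with $(1+\delta)^{3/2}<1+\eta$. Put $m=\lceil\delta d\rceil$ and $D=K_m^{-1}\sum_{j\le m}\kappa_jq_j$. Then $D(-\rho)\ge1$ and $\int D^2d\nu=1/K_m$. Expand $UD=\sum_{j\le d+m}c_jq_j$. As $|U|\le1$ on the support of $\nu$, we have $\sum c_j^2/\kappa_j\le1/K_m$. By (4.5) and the Cauchy–Schwarz inequality,

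$$U(-\rho)\le\sum_j|c_j|\,q_j(-\rho)\le\sqrt{\frac{K_{d+m}}{K_m}}\ \exp\Big(\frac{\sqrt\rho}3(2d+2m+3)^{3/2}\Big).$$

The first factor is bounded in $d$, and $\sqrt\omega=\frac13(2d)^{3/2}$. This proves (4.3). For (4.4), take $\eta=1$ and $\rho=l^2/\omega$. □

**Lemma 4** *There are polynomials $T_d$ of degree at most $d-1$ such that $|T_d(1/r)|\le1$ for all $r$, and*

$$T_d(\sigma/\omega)\to\cos\sqrt\sigma\qquad(d\to\infty)$$

*locally uniformly in the complex variable $\sigma$.*

**Proof:**
Consider the power series

$$\Psi(x,w)=\exp\Big(-\sum_{j\ge2}\frac{x^{j-2}w^j}j\Big)=\sum_{m\ge0}\psi_m(x)w^m .$$

For $m\ge1$, the polynomial $\psi_m$ contains only powers $x^{m-2q}$ with $q\ge1$. So for $j\ge1$, $\psi_{2j}$ is a polynomial in $x^2$ of degree at most $j-1$.

For $x=r^{-1/2}$ the series is the entire function $e^{w\sqrt r}(1-w/\sqrt r)^r$. From $|1-z|^2\le\exp(|z|^2-2\operatorname{Re}z)$ we get

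$$|\Psi(r^{-1/2},w)|\le e^{|w|^2/2}.\tag{4.6}$$

Cauchy's estimate on the circle $|w|^2=2d$ gives $|\psi_{2j}(r^{-1/2})|\le e^d(2d)^{-j}$.

Put $\delta=d^{-1/3}$ and $v=\sqrt{2d(1-\delta)}$. Define a polynomial $T$ of degree at most $d-1$ by

$$T(x^2)=e^{-v^2/2}\sum_{j=0}^d\psi_{2j}(x)(\mathrm iv)^{2j}.$$

At $x=r^{-1/2}$, this differs from $e^{-v^2/2}\operatorname{Re}\Psi(x,\mathrm iv)$ by at most

$$e^{d\delta}\sum_{j>d}(1-\delta)^j\le\delta^{-1}e^{-d\delta^2/2}\to0 .$$

Hence, uniformly in $r$,

$$T(1/r)=e^{-v^2/2}\Big(1+\frac{v^2}r\Big)^{r/2}\cos\Big(v\sqrt r-r\arctan\frac v{\sqrt r}\Big)+o(1).$$

By (4.6), $\sup_r|T(1/r)|\le1+o(1)$. Let $T_d$ be $T$ divided by the larger of this supremum and $1$.

Suppose that $\omega/r\to\sigma>0$. The factor in front of the cosine is $\exp(O(v^4/r))$, which tends to one. The argument of the cosine is $\frac{v^3}{3\sqrt r}+O(v^5r^{-3/2})$, which tends to $\sqrt\sigma$. By Lemma 3, the functions $T_d(\sigma/\omega)$ are locally bounded in the complex plane, and hence locally equicontinuous. So they converge to $\cos\sqrt\sigma$ for every $\sigma>0$. Vitali's theorem completes the proof. □

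## 5 Polynomials of large degree

The point $y_r$ is guaranteed to lie in $\mathcal G_n(k)$ only when $r$ divides $k$. To obtain (1.2) for a single grid, we therefore use unequal steps. The next lemma shows that, on the scale $1/\omega$, the steps matter only through the sum of their squares.

We use two classical facts about entire functions (see [2]). A function of order less than $\frac12$ that is bounded on a ray is constant. If a function of exponential type at most one is bounded by $M$ on the real line, then so are all its derivatives (Bernstein's inequality).

**Lemma 5** *Let $d\to\infty$ along a sequence. For each $d$, let $F$ be a polynomial with monomials of size at most $d$ such that $|F(\mu(t))|\le1$ on $\mathcal K$. Denote by $F_l$ its part of weight $l$. Then, for large $d$,*

$$|F_l(\mu(t))|\le b_l\,\omega^l,\qquad t\in\mathcal K,\quad l\ge0.\tag{5.1}$$

*Moreover, there are a subsequence and numbers $c_l$ such that $\omega^{-l}F_l\to c_l\mu_2^l$ coefficientwise for every $l$.*

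**Proof:**
Let $t^{[r]}$ be obtained from $t$ by splitting each term into $r$ equal parts. Then $\mu_j(t^{[r]})=r^{1-j}\mu_j(t)$, so

$$F(\mu(t^{[r]}))=\sum_lF_l(\mu(t))\,r^{-l}.\tag{5.2}$$

Thus (5.1) follows from (4.4).

The polynomials of weight $l$ form a finite-dimensional space. Power sums are algebraically independent, so a polynomial in them that vanishes on $\mathcal K$, or even on $\frac12\mathcal K$, is zero. Hence (5.1) bounds the coefficients of $\omega^{-l}F_l$ for each fixed $l$. Along a subsequence, $\omega^{-l}F_l\to\Phi_l$ for all $l$.

*Elimination of $\mu_j$ for $j\ge4$.* Fix $j\ge4$, $l\ge0$ and $t\in\frac12\mathcal K$. Let $G(s,u)$ be the result of substituting $\mu_i=\mu_i(t)s^{i-1}+u^i$ into $F$. It has degree at most $d$ in each variable. Appending the term $u$ to $t^{[r]}$ shows that $|G(1/r,u)|\le1$ for $0\le u\le\frac12$.

By (4.4), the coefficient of $s^l$ is a polynomial in $u$ bounded by $b_l\omega^l$ on $[0,\frac12]$. Applying Markov's inequality $j$ times, we see that the coefficient of $s^lu^j$ is $O(\omega^ld^{2j})$.

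Let us compute this coefficient directly. A contribution in which exactly $q$ factors supply a power of $u$ comes from a monomial of weight $l+j-q$. Separating $q=1$ from $q\ge2$, we find that the coefficient is

$$\frac{\partial F_{l+j-1}}{\partial\mu_j}(\mu(t))+O(\omega^{l+j-2}).$$

Divide by $\omega^{l+j-1}$. Since $d^{2j}/\omega^{j-1}=O(d^{3-j})\to0$, we obtain $\partial\Phi_{l+j-1}/\partial\mu_j=0$. Monomials of weight less than $j-1$ do not contain $\mu_j$. Therefore

$$\Phi_l=\sum_{0\le i\le l/2}c_{l,i}\,\mu_2^{l-2i}\mu_3^i .$$

*Elimination of $\mu_3$.* For the one-term sequence $t=(u)$ we have $\Phi_l(\mu(t))=\sum_ic_{l,i}u^{2l-i}$. By (5.1), this polynomial is bounded by $b_l$ on $[0,1]$. The Chebyshev polynomial of degree $m$ of $[0,1]$ satisfies $U(-1)\le6^m$. So (4.1) gives $\sum_i|c_{l,i}|\le36^lb_l$.

Let $\omega/r\to\sigma>0$ in (5.2). By dominated convergence, $|\sum_l\Phi_l(\mu(t))\sigma^l|\le1$. Fix $a>0$, and take $t=(1/z)$ and $\sigma=az^2$ with $z\ge1$. We conclude that the function

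$$h(z)=\sum_{l,i}c_{l,i}\,a^lz^i$$

is bounded on the ray $z\ge1$. On the other hand, $b_l\le A_1(2e)^{2l}/(2l)!$. So for complex $z$ with $|z|\ge1$,

$$|h(z)|\le\sum_lb_l\big(36a|z|^{1/2}\big)^l\le A_1\exp\big(12e\sqrt a\,|z|^{1/4}\big).$$

Thus $h$ is entire of order at most $\frac14$, and hence constant. As $a>0$ is arbitrary, $c_{l,i}=0$ for all $i\ge1$. □

**Theorem 4** *We have $\lim_{d\to\infty}C_d/d^3=\frac29$, and*

$$\lim_{d\to\infty}\ \sup_{k\ge1}\left|\frac{\varepsilon(d,k)}{\tanh^2\sqrt{2d^3/(9k)}}-1\right|=0.\tag{5.3}$$

**Proof:**
The main part is to show that

$$d\to\infty,\quad\frac\omega k\to\alpha\in(0,\infty)\qquad\Longrightarrow\qquad\varepsilon(d,k)\to\tanh^2\frac{\sqrt\alpha}2.\tag{5.4}$$

*Upper bound in (5.4).* Let $\epsilon=\limsup\varepsilon(d,k)$. Along a subsequence, choose polynomials with $f_*=0$, $f^*=1$ and $f_k^*\to\epsilon$. Apply Lemma 1 at a minimizer, and then Lemma 5. Put $\phi(\sigma)=\sum_lc_l\sigma^l$, so that $\phi(0)=0$.

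The coefficients of $P(\sigma/\omega)$ are $\omega^{-l}F_l(1,\dots,1)$, and they tend to $c_l$. Hence Lemma 3 gives

$$|\phi(\sigma)|\le A_\eta\exp\big((1+\eta)\sqrt{|\sigma|}\,\big)\qquad\text{for every }\eta>0.\tag{5.5}$$

We claim that

$$\epsilon\le\phi(\sigma)\le1,\qquad\sigma\ge\alpha.\tag{5.6}$$

Write $\sigma=\alpha(1+\theta(a-1))$ with an integer $a\ge2$ and $\theta\in[0,1]$. For integers $m\ge1$ and $0\le N\le m/a$, let $t^{m,N}$ consist of $N$ terms $\frac am$ and $m-aN$ terms $\frac1m$. Then

$$\mu_j(t^{m,N})=m^{1-j}\Big(1+\frac{aN}m(a^{j-1}-1)\Big).$$

Let $V_l(\vartheta)$ be the value of $\omega^{-l}F_l$ at $\mu_j=1+\vartheta(a^{j-1}-1)$. It is a polynomial of degree at most $l$, and

$$F_l(\mu(t^{m,N}))=(\omega/m)^l\,V_l(aN/m).$$

For $l\ge1$, take $m=al$. Then (5.1) gives $|V_l(N/l)|\le(al)^lb_l$ for $N=0,\dots,l$. On $[0,1]$, the absolute values of the Lagrange polynomials for these nodes sum to at most $\sum_N\frac{l^l}{N!(l-N)!}\le(2e)^l$. So on $[0,1]$ we have

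$$|V_l|\le(2eal)^lb_l=A_1(2e^3a/l)^l .$$

Now take $m=k$ and $N=\lfloor\theta k/a\rfloor$. The last estimate justifies the termwise passage to the limit in

$$\mathcal E[f(y(t^{k,N}))]=\sum_l(\omega/k)^l\,V_l(aN/k)\ \longrightarrow\ \sum_lc_l\,\alpha^l(1+\theta(a-1))^l=\phi(\sigma).$$

Since $y(t^{k,N})\in\mathcal G_n(k)$, this proves (5.6).

Consider the even entire function $\chi(\xi)=1+\epsilon-2\phi(\alpha+\xi^2)$. By (5.5) it has exponential type at most one, and by (5.6) it is bounded by $1-\epsilon$ on the real line. Bernstein's inequality, applied to its Taylor coefficients at zero, gives

$$1+\epsilon=\chi(\mathrm i\sqrt\alpha)\le(1-\epsilon)\cosh\sqrt\alpha .$$

This means that $\epsilon\le\tanh^2(\sqrt\alpha/2)$.

*Lower bound in (5.4).* Put $\sigma_j=\pi^2(j-\frac12)^2$, so that $\cos\sqrt\sigma=\prod_{j\ge1}(1-\sigma/\sigma_j)$. Fix $J$ so large that $\sigma_J+\alpha<\sigma_{J+1}$. By Lemma 4, for large $d$ the polynomial $T_d(\sigma/\omega)$ has real zeros $\sigma_{j,d}\to\sigma_j$, $j\le J$. We move these zeros to the right by $\alpha$:

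$$W_d(\sigma)=T_d(\sigma/\omega)\prod_{j\le J}\frac{\sigma_{j,d}+\alpha-\sigma}{\sigma_{j,d}-\sigma}.$$

This is a polynomial of degree at most $d-1$. It converges locally uniformly (near the points $\sigma_j$, by the maximum principle) to

$$W(\sigma)=\cos\sqrt\sigma\ \prod_{j\le J}\frac{\sigma_j+\alpha-\sigma}{\sigma_j-\sigma}=\cos\sqrt{\sigma-\alpha}\ \prod_{j>J}\frac{\sigma_j-\sigma}{\sigma_j+\alpha-\sigma}.$$

The second expression shows that $|W|\le1$ on $[\alpha,\sigma_{J+1}]$. For $\sigma\ge\sigma_{J+1}$ and large $d$, the fractions in the definition of $W_d$ belong to $[0,1]$. Therefore

$$\max_{r\le k}|W_d(\omega/r)|\le1+o(1).$$

Apply (3.2) to $W_d(\omega s)$, with $r_0=k$ and an optimal sequence for $\Lambda(d,k)$. As $\sum_i|\lambda_i|=1+2\Lambda(d,k)$, we get

$$\liminf\,(1+2\Lambda(d,k))\ge W(0)=\prod_{j\le J}\Big(1+\frac\alpha{\sigma_j}\Big).$$

As $J\to\infty$, the product tends to $\cosh\sqrt\alpha$. Hence $\liminf\Lambda(d,k)\ge\sinh^2(\sqrt\alpha/2)$. Together with Theorem 1, this completes the proof of (5.4).

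*The constant $C_d$.* By (3.6), $k\varepsilon\le C_d\le k\varepsilon/(1-\varepsilon)$ whenever $\varepsilon=\varepsilon(d,k)<1$. Take $k=\lceil\omega/\alpha\rceil$ and use (5.4):

$$\frac{\tanh^2(\sqrt\alpha/2)}\alpha\le\liminf\frac{C_d}\omega\le\limsup\frac{C_d}\omega\le\frac{\sinh^2(\sqrt\alpha/2)}\alpha .$$

Letting $\alpha\to0$, we obtain $C_d\sim\frac\omega4=\frac29d^3$.

*Uniformity.* It suffices to check that the ratio in (5.3) tends to one along every sequence with $d\to\infty$ and $\omega/k\to\alpha\in[0,\infty]$. For $0<\alpha<\infty$ this is (5.4). For $\alpha=0$, the numerator and the denominator are both asymptotic to $2d^3/(9k)$, by (3.6). For $\alpha=\infty$, they both tend to one, again by (3.6). □

In particular, for a fixed relative accuracy $\epsilon\in(0,1)$, the smallest denominator that guarantees this accuracy in all dimensions is asymptotic to $2d^3/(9\operatorname{artanh}^2\sqrt\epsilon)$ as $d\to\infty$.

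## References

[1] M. Bernasconi, M. Castiglioni, A. Celli and G. Farina. A unifying framework for quasi-polynomial optimization of fixed-degree polynomials. arXiv:2607.25693, 2026.

[2] R.P. Boas. *Entire Functions*. Academic Press, 1954.

[3] B. Bollobás. On complete subgraphs of different orders. Math. Proc. Cambridge Philos. Soc. 79 (1976), 19–24.

[4] I.M. Bomze and E. de Klerk. Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. J. Global Optim. 24 (2002), 163–185.

[5] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[6] G. Brassard, P. Høyer and A. Tapp. Quantum cryptanalysis of hash and claw-free functions. LATIN '98, Lecture Notes in Comput. Sci. 1380 (1998), 163–169.

[7] L. Carlitz. On some polynomials of Tricomi. Boll. Un. Mat. Ital. (3) 13 (1958), 58–64.

[8] E. de Klerk, M. Laurent and P.A. Parrilo. A PTAS for the minimization of polynomials of fixed degree over the simplex. Theoret. Comput. Sci. 361 (2006), 210–225.

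[9] E. de Klerk, M. Laurent and Z. Sun. An alternative proof of a PTAS for fixed-degree polynomial optimization over the simplex. Math. Program. 151 (2015), 433–457.

[10] E. de Klerk, M. Laurent and Z. Sun. An error analysis for polynomial optimization over the simplex based on the multivariate hypergeometric distribution. SIAM J. Optim. 25 (2015), 1498–1514.

[11] E. de Klerk, M. Laurent, Z. Sun and J.C. Vera. On the convergence rate of grid search for polynomial optimization over the simplex. Optim. Lett. 11 (2017), 597–608.

[12] Yu. Nesterov. Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper 2003/71, 2003.

[13] D.D. Stancu. Approximation of functions by a new class of linear polynomial operators. Rev. Roumaine Math. Pures Appl. 13 (1968), 1173–1194.

[14] M. Zhandry. How to construct quantum random functions. Proc. 53rd IEEE Symposium on Foundations of Computer Science (2012), 679–687.
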